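# CONVEX SOLUTIONS TO STATIONARY HAMILTON-JACOBI EQUATIONS: UNIQUENESS FOR BOUNDED SADDLE SETS AND CLASSIFICATION FOR BALANCED HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative convex solutions to the stationary Hamilton-Jacobi equation that vanish at the origin are studied. The Hamiltonian is concave-convex, has a saddle point of value zero at the origin, and meets the growth conditions of Rockafellar and Wolenski. When its saddle set is bounded, or when it is even, we give necessary and sufficient conditions for uniqueness, and thus for conjugacy of the primal and dual value functions. For an even Hamiltonian, or one with a single saddle point, they reduce to a spectral test. We then classify all solutions for balanced Hamiltonians, a class that contains all even ones. The solutions correspond to convex first integrals of a linear differential equation, in a dimension not exceeding that of the state, subject to explicit bounds on their domains and slopes. This is a nonquadratic counterpart of the description of solutions to the Riccati equation by invariant subspaces. No smoothness, strict convexity, stabilizability, or detectability is assumed, and optimal arcs may be unbounded.

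*Mathematics Subject Classification.* Primary 49N15, 49L99; Secondary 49N10.

*Key words and phrases.* Stationary Hamilton-Jacobi equation, convex duality, infinite horizon, Hautus test, Riccati equation.

## 1. INTRODUCTION

For the linear-quadratic regulator, two basic questions about the stationary Hamilton-Jacobi equation have classical answers within the class of quadratic functions. An eigenvalue test decides whether the nonnegative solution is unique, and when it is not, the solutions are described through invariant subspaces. For general convex control problems, Goebel [6] proved that uniqueness of a convex solution is equivalent to conjugacy of the primal and dual value functions, and gave sufficient conditions for both. Here we obtain convex counterparts of the two classical answers. Under the standing assumptions of [6], we show the following.

- Every solution is determined by its limits along arcs of finite cost, and the possible limits are characterized by a conjugacy (Theorem 2.1).
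- If the Hamiltonian has a bounded saddle set or is even, uniqueness is equivalent to two conditions on arcs of zero cost (Theorem 3.1). If it has a single saddle point or is even, these become a spectral test (Theorem 4.5).
- If the Hamiltonian is even, or more generally balanced in the sense of Section 1.2, the solutions are in one-to-one correspondence with an explicit class of convex first integrals of a finite-dimensional linear flow (Theorem 4.1).

In the last two statements, the answer depends only on the sets where the primal and dual Lagrangians vanish. Example 3.5 shows that this fails for general Hamiltonians with unbounded saddle sets.

The setting is as follows. The value function and the dual value function are

$$
\begin{aligned}
V(\xi)&=\inf\Big\{\int_0^{\infty}L(x(t),\dot x(t))\,dt\ \Big|\ x(0)=\xi\Big\},\\
W(\eta)&=\inf\Big\{\int_0^{\infty}M(y(t),\dot y(t))\,dt\ \Big|\ y(0)=\eta\Big\}.
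\end{aligned}\tag{1.1}
$$

All arcs are locally absolutely continuous and take values in $\mathbb R^n$. The two Lagrangians come from one Hamiltonian:

$$
L(x,v)=\sup_y\{v\cdot y-H(x,y)\},\qquad M(y,w)=\sup_x\{w\cdot x+H(x,y)\}.\tag{1.2}
$$

By a *solution* we always mean a lower semicontinuous (lsc) convex function $f:\mathbb R^n\to[0,\infty]$ with $f(0)=0$ and

$$
H(x,-y)=0\quad\text{for all }x\in\mathbb R^n,\ y\in\partial f(x).\tag{1.3}
$$

Here $\partial f$ is the subdifferential of convex analysis. A *dual solution* is a solution for the Hamiltonian $(y,x)\mapsto-H(x,y)$. The following assumption, taken from [6], holds throughout.

**Assumption 1.1** (Hamiltonian assumptions). The function $H$ is finite on $\mathbb R^{2n}$, concave in $x$, and convex in $y$. For some $\alpha\ge0$ and some finite convex $\phi\ge0$ with $\phi(0)=0$,
$$-\phi(x)-\alpha|x||y|\le H(x,y)\le\phi(y)+\alpha|x||y|\quad\text{for all }x,y.$$

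The functions $L$ and $M$ are then lsc, convex, nonnegative, and zero at the origin, and

$$
L(x,v)+M(y,w)\ge x\cdot w+v\cdot y.\tag{1.4}
$$

Restricting the first supremum in (1.2) to $|y|\le r$ gives, for each $r>0$, a constant $\gamma_r$ with

$$
r|v|\le r\alpha|x|+L(x,v)+\gamma_r.\tag{1.5}
$$

The saddle set of $H$ is $C\times D$, where $C=\{x\mid L(x,0)=0\}$ and $D=\{y\mid M(y,0)=0\}$. Assumption 1.1 is symmetric in the two problems, so each statement about $L$ has a counterpart for $M$. A prime will mark objects associated with $M$.

**1.1. Riccati equations and convex solutions.** For controllable systems, Willems [15] described the symmetric solutions to the algebraic Riccati equation by invariant subspaces. Semidefinite solutions and their relation to unobservable eigenvalues were studied by Kučera [10] and Wimmer [16], among others; see Lancaster and Rodman [11]. The eigenvalue tests involved go back to Hautus [7].

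For nonquadratic convex problems, Rockafellar [13] proved conjugacy of the value functions under strict concavity and strict convexity of $H$. Goebel [5] treated large saddle sets for $n=1$. In [6] he showed that, with $C_0=\{V=0\}$ and $D_0=\{W=0\}$, the condition

$$
\xi\cdot\eta\ge0\quad\text{for all }\xi\in C_0,\ \eta\in D_0\tag{1.6}
$$

is necessary for uniqueness, and is sufficient when $C_0$ and $D_0$ are compact. His more general sufficient condition asks for compact sets that attract primal and dual optimal arcs. We know of no earlier exact criterion that covers all bounded saddle sets, and of no classification of the solutions to nonquadratic problems with $n>1$.

Two examples show what a criterion must detect. For $H(x,y)=-xy-\frac12x^2$ one has $C_0=\{0\}$, so (1.6) holds. Yet there are four solutions, and the cause is the dual arc $e^t$, which has zero cost. The Hamiltonian
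$$H(x,y)=y_1x_2-y_2x_1+\max\{0,|y_2|-1\}\tag{1.7}$$
has a single saddle point and no growing arcs of zero cost, but it has a continuum of solutions. Here the cause is that primal and dual arcs of zero cost oscillate with a common frequency. Theorem 4.5 says that, for a single saddle point, there are no other causes.

Some of our tools have precedents. Solutions to Hamilton-Jacobi equations were represented by data on an ideal boundary by Akian, Gaubert, and Walsh [1] and by Ishii and Mitake [9]. Section 2 is a version of this idea suited to convex duality, and our main task is to identify the boundary. Eigenvalues of convex processes, together with their invariant subspaces, were used to test controllability by Aubin, Frankowska, and Olech [2]; see also Eising and Camlibel [3]. The modes defined next follow that approach.

**1.2. Free arcs and modes.** Let $Z=\{L=0\}$ and $Z'=\{M=0\}$. An arc $x$ is *free* if $(x,\dot x)\in Z$ almost everywhere. Let $\Gamma$ be the recession cone of $Z$ and let $\Lambda=\Gamma\cap(-\Gamma)$. The function $L$ is nonincreasing in the directions of $\Gamma$ and constant in those of $\Lambda$ ([12], Theorem 8.7).

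By (1.5), $|v|\le\alpha|x|$ for $(x,v)\in\Gamma$. Thus $\Lambda$ is the graph of a linear map defined on a subspace of $\mathbb R^n$. Let $N$ be the largest subspace that this map sends into itself, and let $A:N\to N$ be the restriction. Write
$$N=N_-\oplus N_0\oplus N_+$$
according to the sign of the real parts of the eigenvalues of $A$. Adding $e^{tA}a$, with $a\in N$, to an arc does not change its cost. For a regulator, $N$ is the unobservable subspace.

A real number $\lambda$ is a *one-sided mode* of $L$ if
$$(a,\lambda a+\nu)\in\Gamma\quad\text{for some }a\notin N,\ \nu\in N.$$
We call $H$ *balanced* if

- (B1) neither $L$ nor $M$ has a one-sided mode $\lambda\ge0$;
- (B2) the origin is in the relative interior of $Z\cap(\mathbb R^n\times N)$ and of $Z'\cap(\mathbb R^n\times N')$.

**Lemma 1.2.**

(a) *If the saddle set is bounded, then zero is not a one-sided mode of $L$ or $M$. If in addition the origin is in the relative interior of the saddle set, for instance if it is the only saddle point, then* (B2) *holds.*

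(b) *If $Z=-Z$ and $Z'=-Z'$, then $H$ is balanced. This is the case if $H$ is even, that is, if $H(-x,-y)=H(x,y)$.*

*Proof.* In (a), $\ker A\subset C$, so $A$ is invertible. If $(a,\nu)\in\Gamma$ with $\nu\in N$, then $(a-A^{-1}\nu,0)\in\Gamma$, and boundedness of $C$ gives $a=A^{-1}\nu\in N$. Also, $Z\cap(\mathbb R^n\times N)$ is the sum of $C\times\{0\}$ and the graph of $A$, which gives (B2).

In (b), condition (B2) is clear and $\Gamma=\Lambda$. If $(a,\lambda a+\nu)\in\Lambda$ with $\nu\in N$, then $N+\mathbb Ra$ is invariant, so $a\in N$. □

We record three facts for later use. First, apply (1.4) with $(y,w)=s(b,A'b)$ for all real $s$. It follows that, along any arc $x$ with finite cost on bounded intervals,

$$
x(t)\cdot e^{tA'}b\ \text{ is constant for each }b\in N'.\tag{1.8}
$$

Second, let $S$ be $N$ or $N_0$. Write $x=u+x_S$ with $u\perp S$ and $x_S\in S$, and define $h(t)\in S$ by $\dot x_S=Ax_S+h$. Then (1.5) gives

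$$
L(x,\dot x)=L(u,\dot u+h),\qquad \max\{|\dot u|,|h|\}\le\alpha|u|+L(x,\dot x)+\gamma_1.\tag{1.9}
$$

The third fact follows from the Jordan form.

(J) If all eigenvalues of a linear system with constant coefficients have nonnegative real parts, each of its nonzero trajectories is bounded away from zero on $[0,\infty)$.

**1.3. Finite horizon problems.** Write $f^\#(\eta)=\sup_\xi\{-\xi\cdot\eta-f(\xi)\}$, let $\delta_S$ be the indicator of a set $S$, and put
$$T_\tau f(\xi)=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt+f(x(\tau))\ \Big|\ x(0)=\xi\Big\}.$$
We use the following result of Rockafellar and Wolenski [14]; see also Section 1.3 of [6]. If $f$ is proper, lsc, and convex, then so is $T_\tau f$, the infimum is attained when finite, and

$$
(T_\tau f)^\#=T'_\tau f^\#.\tag{1.10}
$$

We also use these results from Section 2 of [6].

- An lsc convex $f\ge0$ with $f(0)=0$ is a solution if and only if $T_\tau f=f$ for all $\tau\ge0$.
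- Such an $f$ is a solution if and only if $f^\#$ is a dual solution.
- $V$ is the least solution, $W$ is the least dual solution, and the infima in (1.1) are attained when finite.

Hence $W^\#$ is the greatest solution, and uniqueness is equivalent to the conjugacy $V=W^\#$. Below, "min" denotes an infimum that is attained when finite, and $k$ denotes a positive constant that may change from line to line.

## 2. BOUNDARY VALUES AT INFINITY

This section needs only Assumption 1.1. Let $\mathcal X$ be the set of arcs $x$ on $\mathbb R$ for which $I_t(x)=\int_t^\infty L(x,\dot x)\,ds$ is finite for every $t$. Define $\mathcal Y$ and $J_t(y)$ in the same way from $M$. These sets are convex, contain $0$, and are invariant under the shifts $\theta_sx=x(\cdot+s)$.

For $x\in\mathcal X$ and $y\in\mathcal Y$, the expression in braces below is nondecreasing in $t$, by (1.4). So we may define

$$
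\beta(x,y)=-\lim_{t\to\infty}x(t)\cdot y(t)=\sup_t\{-x(t)\cdot y(t)-I_t(x)-J_t(y)\}\in(-\infty,\infty].\tag{2.1}
$$

For $F:\mathcal X\to[0,\infty]$, let $F^\beta(y)=\sup\{\beta(x,y)-F(x)\mid F(x)<\infty\}$, and similarly for functions on $\mathcal Y$. Call $F$ a *boundary function* if it is shift invariant, $F(0)=0$, and $F^{\beta\beta}=F$.

**Theorem 2.1** (boundary values). *The formulas*

$$
F(x)=\lim_{t\to\infty}f(x(t)),\qquad f(\xi)=\min\{I_0(x)+F(x)\mid x\in\mathcal X,\ x(0)=\xi\}\tag{2.2}
$$

*define mutually inverse bijections between solutions $f$ and boundary functions $F$. The dual solution $f^\#$ corresponds to $F^\beta$.*

The proof relies on a lemma about finite horizon problems.

**Lemma 2.2.**

(a) *For $\tau>0$ and $\eta\in\mathbb R^n$, the function*
$$e_\eta(\zeta)=\inf\Big\{\eta\cdot x(0)+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\zeta\Big\}$$
*is finite and convex. In particular, every arc of finite cost on $[0,\infty)$ extends to an element of $\mathcal X$.*

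(b) *If $f_0\ge0$ is convex, $f_0(0)=0$, and $T_\tau f_0=f_0$ for all $\tau$, then its lsc hull $\operatorname{cl}f_0$ is a solution.*

(c) *$W^\#=\operatorname{cl}U$, where $U=\inf_\tau T_\tau\delta_{\{0\}}$.*

*Proof.* Reversal of time replaces $H(x,y)$ by $H(x,-y)$, which again satisfies Assumption 1.1. So $e_\eta$ is proper and convex. By (1.10), $e_0^\#(\eta)$ is the least cost of a dual arc of the reversed problem from $\eta$ to $0$. Inequality (1.5) for that dual problem and Gronwall's lemma give $r|\eta|\le e^{\alpha\tau}(e_0^\#(\eta)+\gamma_r\tau)$ for every $r$. Thus $e_0^\#$ is superlinear and $e_0$ is finite. Since $e_\eta$ has the same domain as $e_0$, (a) follows.

For (b), note that $(T_\tau f_0)^\#(\eta)=\sup_\zeta\{-e_\eta(\zeta)-f_0(\zeta)\}$. As $e_\eta$ is continuous, the supremum does not change when $f_0$ is replaced by $\operatorname{cl}f_0$. The lsc convex functions $T_\tau\operatorname{cl}f_0$ and $\operatorname{cl}f_0$ therefore have the same conjugate, and are equal.

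For (c), the convex functions $T_\tau\delta_{\{0\}}$ decrease with $\tau$. So $U$ satisfies the hypotheses of (b), and $\operatorname{cl}U$ is a solution. Any solution satisfies $f=T_\tau f\le T_\tau\delta_{\{0\}}$, so $\operatorname{cl}U$ is the greatest one. □

*Proof of Theorem 2.1.* Let $f$ be a solution and $x\in\mathcal X$. Since $T_\tau f=f$, the function $f(x(t))-I_t(x)$ is nondecreasing. Thus $F(x)$ exists and $f(x(0))\le I_0(x)+F(x)$. If $f(\xi)<\infty$, joining optimal arcs on consecutive unit intervals gives an arc from $\xi$ with $f(\xi)=\int_0^jL(x,\dot x)\,dt+f(x(j))$ for all $j\in\mathbb N$. Letting $j\to\infty$ proves the second formula in (2.2).

Let $G$ be obtained in the same way from $g=f^\#$. The inequality $f(x(t))+g(y(t))\ge-x(t)\cdot y(t)$ gives $F\ge G^\beta$. On the other hand, $f=g^\#$, formula (2.2) for $g$, and (2.1) give
$$f(x(t))=\sup_{G(y)<\infty}\{-x(t)\cdot y(t)-J_t(y)-G(y)\}\le I_t(x)+G^\beta(x).$$
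Hence $F=G^\beta$. Symmetrically $G=F^\beta$, so $F$ is a boundary function.

Conversely, let $F$ be a boundary function and $G=F^\beta$. Since $F=G^\beta$, it is convex and depends only on the tail of an arc. The function
$$f_0(\xi)=\inf\{I_0(x)+F(x)\mid x\in\mathcal X,\ x(0)=\xi\}$$
thus satisfies the hypotheses of Lemma 2.2(b), and $f=\operatorname{cl}f_0$ is a solution. From $f(x(t))\le I_t(x)+F(x)$ we get $\lim f(x(t))\le F(x)$.

Now let $G(y)<\infty$. By (2.1) and shift invariance,
$$f_0(\xi)\ge-\xi\cdot y(t)-J_t(y)-G(y)\quad\text{for all }\xi\text{ and }t.$$
The same bound holds for $f$. Taking $\xi=x(t)$ gives $\lim f(x(t))\ge\beta(x,y)-G(y)$. The supremum of the right side over $y$ is $F(x)$, so $F$ is the boundary function of $f$. □

**Corollary 2.3** (transversality). *One has*
$$\sup_{\xi,\eta}\{-\xi\cdot\eta-V(\xi)-W(\eta)\}=\sup_{\mathcal X\times\mathcal Y}\beta.$$
*The solution is unique if and only if $\beta\le0$ on $\mathcal X\times\mathcal Y$.*

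*Proof.* Take the supremum over $x$ and $y$ in (2.1). The left side above is nonpositive exactly when $W^\#\le V$. □

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR UNIQUENESS

Corollary 2.3 involves all arcs of finite cost. We now replace it by conditions on free arcs. Note that $C_0$ is the set of initial points of free arcs on $[0,\infty)$, and similarly for $D_0$.

**Theorem 3.1** (uniqueness). *Suppose that zero is not a one-sided mode of $L$ or $M$, as is the case if the saddle set is bounded or $H$ is even. Then $V$ is the only solution, equivalently $V=W^\#$, if and only if both of the following hold:*

(a) *no nonzero arc $\operatorname{Re}(e^{\lambda t}a)$, with $a\in\mathbb C^n$ and $\operatorname{Re}\lambda>0$, is free for $L$ or for $M$;*

(b) *$\xi\cdot\eta\ge0$ for all $\xi\in C_0$ and $\eta\in D_0$.*

The main step is to bound arcs of finite cost modulo $N$. Let $d(x)=\operatorname{dist}(x,N)$. Along an arc we abbreviate $d(x(t))$ to $d(t)$ and $L(x(t),\dot x(t))$ to $L$. By (1.9) and Gronwall's lemma, an arc of cost at most $I$ satisfies

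$$
d(t)\le e^{\alpha|t-s|}\big(d(s)+\gamma_1|t-s|+I\big).\tag{3.1}
$$

**Lemma 3.2** (weighted estimate). *Suppose that $\lambda\in\mathbb R$ is not a one-sided mode of $L$, and let $\kappa\ge0$. There exists $k$ such that*
$$\int_s^t wd\le k\Big(w(s)d(s)+w(t)d(t)+\int_s^t w(1+L)+\int_s^t|\dot w+\lambda w|\,d\Big)$$
*whenever $t\ge s+1$, the arc has finite cost on $[s,t]$, and $w$ is a positive Lipschitz function with $|\dot w|\le\kappa w$.*

*Proof.* Let $\rho(z)=\operatorname{dist}(z,\Lambda)$. The closed cone $\Gamma\cap\Lambda^\perp$ is pointed, so there is a linear functional $\ell$ that vanishes on $\Lambda$ and satisfies $\ell(z)\ge2|z|$ on this cone. We claim that, for all $z=(x,v)$,

$$
\rho(z)\le\ell(z)+k(1+L(z)),\qquad \rho(z)\le k\big(1+L(z)+d(v-\lambda x)\big).\tag{3.2}
$$

By convexity and lower semicontinuity, if $|z_i|\to\infty$ and $L(z_i)/|z_i|\to0$, then all cluster points of $z_i/|z_i|$ lie in $\Gamma$.

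It is enough to check the first inequality for $z\perp\Lambda$. If it failed for every $k$, we would obtain a unit vector $z\in\Gamma\cap\Lambda^\perp$ with $\ell(z)\le1$, which is impossible.

The second inequality is unchanged when an element of the graph of $A$ is added to $z$, so we may take $x\perp N$. If it failed for every $k$, we would obtain a unit vector $(x,v)\in\Gamma$ with $x\perp N$ and $v-\lambda x\in N$. Since $\lambda$ is not a one-sided mode, $x=0$, and then $v=0$. This proves (3.2).

Let $m=\int_s^tw$ and $\bar z=m^{-1}\int_s^tw\,(x,\dot x)$. Integrate the first inequality of (3.2) against $w$. Then use $\ell(\bar z)\le k\rho(\bar z)$, the second inequality at $\bar z$, and Jensen's inequality. The result is

$$
\int_s^tw\,\rho(x,\dot x)\le k\int_s^tw(1+L)+k\,d\Big(\int_s^tw\,(\dot x-\lambda x)\Big).\tag{3.3}
$$

The last integral equals $w(t)x(t)-w(s)x(s)-\int_s^t(\dot w+\lambda w)x$, and $d$ is a seminorm. It remains to bound $\int_s^t wd$ by a multiple of the left side of (3.3).

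Choose matrices $\tilde A$ and $\tilde C$ with $\Lambda=\{(x,\tilde Ax)\mid\tilde Cx=0\}$. Then $\rho(x,v)$ is comparable to $|\tilde Cx|+|v-\tilde Ax|$. Also, $N$ is the kernel of the seminorm $\xi\mapsto\int_0^1|\tilde Ce^{t\tilde A}\xi|\,dt$. By variation of constants, the maximum of $d$ over an interval of length one is at most $k$ times the integral of $\rho(x,\dot x)$ over that interval. On such an interval, $w$ varies by a factor of at most $e^\kappa$. Covering $[s,t]$ by unit subintervals with overlap at most two completes the proof. □

Call $x\in\mathcal X$ *tempered* if $\operatorname{dist}(x(t),N_0)$ is bounded for $t\ge0$. By (1.9) with $S=N_0$, tempered arcs grow at most polynomially as $t\to\infty$.

**Lemma 3.3** (growth of arcs).

(a) *If zero is not a one-sided mode of $L$, there exists $k$ such that every arc of cost at most $I$ on any interval $[0,\tau]$ satisfies*
$$\max_{[0,\tau]}d\le k\big(1+I+d(0)+d(\tau)\big).$$

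(b) *If $L$ has no one-sided mode $\lambda\ge0$, every $x\in\mathcal X$ has a unique representation $x(t)=e^{tA}a(x)+\tilde x(t)$ with $a(x)\in N_+$ and $\tilde x\in\mathcal X$ tempered.*

*Proof.* For (a), let $k_1$ be the constant of Lemma 3.2 for $\lambda=\kappa=0$. Fix $T\ge1$ with $e^{(T-1)/k_1-\alpha}\ge2T$. Let $m=\max d$ be attained at $t_0$. If $t_0$ is within $T$ of an endpoint, (3.1) gives the bound.

Otherwise, put $\Delta(r)=\int_{t_0-r}^{t_0+r}d-k_1(2T+I)$. Lemma 3.2 with $w=1$ gives $\Delta\le k_1\Delta'$ on $[1,T]$. By (3.1), $\Delta(1)\ge2e^{-\alpha}m-k(1+I)$. Hence
$$2Tm\ge\Delta(T)\ge e^{(T-1)/k_1}\Delta(1)\ge4Tm-k(1+I),$$
which proves (a).

For (b), let $\lambda$ be the infimum of the numbers $\mu>0$ for which $e^{-\mu t}d(t)$ is bounded on $[0,\infty)$. By (3.1), $\lambda\le\alpha$. Let $k_1$ be the constant of Lemma 3.2 for this $\lambda$ and $\kappa=\lambda+1$. Put
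$$\epsilon=\min\{1,1/(2k_1)\},\qquad\mu=\max\{0,\lambda-\epsilon\}.$$
Given $T\ge1$, let $w(0)=1$, let $\dot w=-\mu w$ on $[0,T]$, and let $\dot w=-(\lambda+\epsilon)w$ afterwards. Then $|\dot w+\lambda w|\le\epsilon w$, so the last term in Lemma 3.2 can be absorbed in the left side. Moreover, $w\le1$, $\int_0^\infty w\le T+1/\epsilon$, and $w(t)d(t)\to0$. We obtain

$$
\int_0^Te^{-\mu t}d(t)\,dt\le k(1+T),\tag{3.4}
$$

with $k$ independent of $T$. Together with (3.1) on $[T-1,T]$, this gives $d(T)\le k(1+T)e^{\mu T}$. Thus $\lambda\le\mu$, which forces $\lambda=\mu=0$. Now (3.4) shows that $\liminf_{t\to\infty}d(t)<\infty$, and (a) shows that $d$ is bounded on $[0,\infty)$.

Use (1.9) with $S=N$, and let $x_\pm$ and $h_\pm$ be the components of $x_N$ and $h$ in $N_\pm$. Since $|h|\le k+L$ for $t\ge0$, both $x_-(t)$ and $x_+(t)-e^{tA}a(x)$ are bounded there, where
$$a(x)=x_+(0)+\int_0^\infty e^{-tA}h_+(t)\,dt.$$
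This gives the representation. It is unique because $e^{tA}a$ is not tempered for nonzero $a\in N_+$. □

The next lemma shows that the dual problem detects growing free exponentials.

**Lemma 3.4.** *Suppose that zero is not a one-sided mode of $L$. Let $a$ be either a nonzero element of $N_+$, or a vector outside $N$ with $(a,\lambda a)\in\Gamma$ for some $\lambda>0$. Then $a\cdot\eta<0$ for some $\eta$ with $W(\eta)<\infty$.*

*Proof.* If not, $W^\#(sa)=0$ for all $s>0$. By Lemma 2.2(c), for each $s$ there is an arc $x$ on some interval $[0,\tau]$, of cost at most $1$, with $|x(0)-sa|\le1$ and $x(\tau)=0$.

Suppose that $a\in N_+$. By Lemma 3.3(a), $d$ is bounded independently of $s$. By (1.9), so is $x_+(0)=-\int_0^\tau e^{-tA}h_+\,dt$. This is impossible for large $s$.

In the other case, let $k_1$ be the constant of Lemma 3.3(a), and fix $T>0$ with $k_1e^{-\lambda T}\le\frac12$. By Lemma 2.2(a), there is an arc $x_1$ on $[-T,0]$ that ends at $x(0)-sa$ and has cost bounded independently of $s$. By (3.1), $d(x_1(-T))$ is also bounded independently of $s$. Adding $se^{\lambda t}a$ to $x_1$ does not increase its cost, and the new arc ends at $x(0)$. Join it to $x$ and apply Lemma 3.3(a) on $[-T,\tau]$. This gives
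$$s\,d(a)-1\le\tfrac12s\,d(a)+k,$$
with $k$ independent of $s$. Since $d(a)>0$, this is again impossible. □

*Proof of Theorem 3.1.* We first note that if $N_+=\{0\}$ and $\lambda>0$ is a one-sided mode, then $(a,\lambda a)\in\Gamma$ for some $a\notin N$. Indeed, one can replace $a$ in the definition of a mode by $a-(A-\lambda)^{-1}\nu$.

Suppose that $V=W^\#$. Then (b) follows from $V(\xi)+W(\eta)\ge-\xi\cdot\eta$, as in [6]. For a vector $a$ as in Lemma 3.4, we would have $V(sa)=0$ for $s>0$, while $W^\#(sa)\to\infty$. So $N_+=\{0\}$, and $L$ has no positive one-sided mode. By Lemma 3.3(b), all arcs in $\mathcal X$ are tempered. The same holds for $\mathcal Y$, and (a) follows.

Now assume (a) and (b). By (a), $N_+=N'_+=\{0\}$, and there are no positive one-sided modes. Since $N\subset C_0$ and $N'\subset D_0$, condition (b) gives $N\perp D_0$ and $N'\perp C_0$. In particular, $N\perp N'$.

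Take $x\in\mathcal X$ and $y\in\mathcal Y$. Let $u$ and $u'$ be their components orthogonal to $N$ and $N'$, respectively. These are bounded for $t\ge0$, by Lemma 3.3(b). Since $V(u(t))=V(x(t))\le I_t(x)\to0$ and $V$ is lsc, the cluster points of $u(t)$ lie in $C_0$. Likewise, those of $u'(t)$ lie in $D_0$.

Hence $x(t)\cdot b=u(t)\cdot b\to0$ for all $b\in N'$. By (1.8), $x(t)\cdot b=x(0)\cdot e^{-tA'}b$, so (J) shows that $x(t)\perp N'$ for all $t$. Symmetrically, $y(t)\perp N$. Therefore $x(t)\cdot y(t)=u(t)\cdot u'(t)$, and (b) gives $\beta(x,y)\le0$. Corollary 2.3 yields uniqueness. □

Conditions (a) and (b) involve only $Z$ and $Z'$. If zero is allowed to be a one-sided mode, no criterion of this kind exists.

**Example 3.5.** In $\mathbb R^2$, let $R=[0,\infty)\times\{0\}$ and put
$$g_1(x)=\operatorname{dist}(x,R)^2,\qquad g_2(x)=(|x|-x_1)^2,\qquad H_j(x,y)=|y_1|-g_j(x).$$
Then $L_j(x,v)=g_j(x)+\delta_{[-1,1]\times\{0\}}(v)$ and $M_j(y,w)=|y_1|+g_j^*(w)$. Both $g_j$ vanish exactly on $R$ and have zero gradient at $0$. So the two problems have the same sets $Z$ and $Z'$. Both satisfy (a) and (b), with $C_0=R$ and $D_0=\{0\}\times\mathbb R$.

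For $H_1$, finite cost forces $x_2=0$, $|x_1(t)|\le|x_1(0)|+t$, and $\int_0^\infty|y_1|\,dt<\infty$. Thus $\beta=0$, and the solution is unique. For $H_2$, the arcs $x(t)=(t,1)$ and $y(t)=(0,-1)$ belong to $\mathcal X$ and $\mathcal Y$, and $\beta(x,y)=1$. So the solution is not unique.

## 4. CLASSIFICATION OF SOLUTIONS

We now show that, for balanced Hamiltonians, the boundary of Section 2 is finite-dimensional and the shifts act on it linearly. We first construct this linear model from $Z$ and $Z'$.

Let $\mathcal R$ be the vector space of arcs $x$ on $\mathbb R$ such that $\operatorname{dist}(x(t),N_0)$ is bounded on $\mathbb R$ and, for some $\epsilon>0$, both $\epsilon x$ and $-\epsilon x$ are free. By (1.9), such arcs grow at most polynomially as $t\to\pm\infty$. By (1.4), for $x\in\mathcal R$ and $y\in\mathcal R'$ the number
$$\langle x,y\rangle=-x(t)\cdot y(t)$$
does not depend on $t$.

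Let $E_0$ and $E_0'$ be the quotients of $\mathcal R$ and $\mathcal R'$ by the null spaces of this pairing. They are finite-dimensional and dual to each other. The shifts induce a continuous group $e^{tA_0}$ on $E_0$. This group has polynomial growth, so the eigenvalues of $A_0$ are imaginary. Let $K_0\subset E_0$ be the closure of the set of classes of free arcs in $\mathcal R$, and define $K'_0\subset E'_0$ similarly. Both are convex, shift invariant neighborhoods of the origin.

Put
$$
\begin{aligned}
E&=N_+\times E_0\times N'_+, & K&=N_+\times K_0\times N'_+,\\
E'&=N_+\times E'_0\times N'_+, & K'&=N_+\times K'_0\times N'_+,
\end{aligned}
$$
and pair $E$ with $E'$ by
$$\langle(a,c,b),(a',c',b')\rangle=-a\cdot a'+\langle c,c'\rangle-b\cdot b'.$$
Conjugates $\psi^*$ and support functions $\sigma$ on these spaces refer to this pairing. Functions on $K$ are extended by $+\infty$. With $A'_+$ the restriction of $A'$ to $N'_+$, define a linear flow on $E$ by
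$$\Phi_t(a,c,b)=\big(e^{tA}a,\ e^{tA_0}c,\ e^{-t(A'_+)^T}b\big).$$
The three factors of $E$ are its unstable, center, and stable subspaces.

**Theorem 4.1** (classification). *Suppose that $H$ is balanced. Then $\dim E\le n$, and there are affine maps $\pi:\mathcal X\to K$ and $\pi':\mathcal Y\to K'$, with dense images, such that*
$$\beta(x,y)=\langle\pi x,\pi'y\rangle,\qquad\pi\theta_t=\Phi_t\pi.$$
*The formula*

$$
f(\xi)=\min\Big\{\int_0^\infty L(x,\dot x)\,dt+\psi(\pi x)\ \Big|\ x\in\mathcal X,\ x(0)=\xi\Big\}\tag{4.1}
$$

*is an order isomorphism between the solutions $f$ and the lsc convex functions $\psi:K\to[0,\infty]$ with $\psi(0)=0$ that satisfy*

(a) *$\psi\circ\Phi_t=\psi$ for all $t\in\mathbb R$;*

(b) *$\psi(a,c_1,b)\le\psi(a,c_2,b)+\sigma_{K'_0}(c_1-c_2)$ for all $a\in N_+$, $b\in N'_+$, and $c_1,c_2\in K_0$.*

*Moreover, $\psi(\pi x)=\lim_{t\to\infty}f(x(t))$ for all $x\in\mathcal X$, and*

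$$
f^\#(\eta)=\min\Big\{\int_0^\infty M(y,\dot y)\,dt+\psi^*(\pi'y)\ \Big|\ y\in\mathcal Y,\ y(0)=\eta\Big\}.\tag{4.2}
$$

Lemma 3.3 accounts for the exponentially growing part of an arc. The remaining tempered part need not converge or be bounded. The next two lemmas show that, as far as $\beta$ is concerned, it can be replaced by an element of $\mathcal R$.

**Lemma 4.2.** *Suppose that* (B2) *holds. For each tempered $x\in\mathcal X$ there is a free arc $x^\circ\in\mathcal R$ with*
$$\liminf_{t\to\infty}\operatorname{dist}(x(t)-x^\circ(t),N_0)=0.$$

*Proof.* Use (1.9) with $S=N_0$. The function $u$ is bounded and uniformly continuous on $[0,\infty)$. Redefine it to be $u(0)$ for $t<0$. Its shifts are then relatively compact for locally uniform convergence on $\mathbb R$.

We use the standard argument for the Auslander-Ellis theorem; see [4], Chapter 8, and [8]. Let $u^\circ$ be the limit of $\theta_ju$ along an idempotent nonprincipal ultrafilter on $\mathbb N$. By idempotence, $\theta_ju^\circ$ has the same limit. So there are integers $j_i\to\infty$ with

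$$
\theta_{j_i}u\to u^\circ,\qquad\theta_{j_i}u^\circ\to u^\circ.\tag{4.3}
$$

Let $\bar Z$ be the set of pairs $(p,v)\in N_0^\perp\times N_0^\perp$ such that $(p,v+\nu)\in Z$ for some $\nu\in N_0$. By (1.5), it is closed and $|v|\le\alpha|p|+\gamma_1$ on it. Fix $t\in\mathbb R$ and $s>0$. The means of $(u,\dot u+h)$ over $[t+j_i,t+j_i+s]$ are bounded, and by Jensen's inequality the values of $L$ at these means tend to zero. Thus
$$\Big(\frac1s\int_t^{t+s}u^\circ,\ \frac{u^\circ(t+s)-u^\circ(t)}s\Big)\in\bar Z.$$
It follows that $u^\circ$ is Lipschitz and $(u^\circ,\dot u^\circ)\in\bar Z$ almost everywhere.

Let $h^\circ(t)\in N_0$ be the element of least norm for which
$$z(t)=(u^\circ(t),\dot u^\circ(t)+h^\circ(t))\in Z.$$
It is measurable and bounded. Solve $\dot x_0=Ax_0+h^\circ$ in $N_0$ and put $x^\circ=u^\circ+x_0$. This arc is free, and (4.3) gives the required lower limit. To see that $x^\circ\in\mathcal R$, it remains to find $\epsilon>0$ with $-\epsilon z(t)\in Z$ almost everywhere.

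Let $Q\subset Z$ be the closed convex hull of the essential range of $z$. It is compact. We claim that its relative interior meets $\mathbb R^n\times N$. If not, Theorem 11.2 of [12] gives $q\perp N$ with $q\cdot v>0$ for all $(p,v)$ in the relative interior of $Q$. Then $q\cdot u^\circ$ is nondecreasing and not constant, which contradicts the second limit in (4.3).

Let $z_0$ be a point of this intersection. For some $\delta>0$ we have $z_0-\delta(z(t)-z_0)\in Q$ almost everywhere. By (B2), we may decrease $\delta$ so that $-\delta z_0\in Z$. A fixed convex combination of these two points has the form $-\epsilon z(t)$ with $\epsilon>0$. □

**Lemma 4.3.** *Suppose that* (B2) *holds. For each tempered $x\in\mathcal X$ there is a free arc $x^\circ\in\mathcal R$ such that $\beta(x,y)=\beta(x^\circ,y)<\infty$ for all tempered $y\in\mathcal Y$.*

*Proof.* Start with the arc $x^\circ$ of Lemma 4.2, and let $\hat x=x-x^\circ$. We may add $e^{tA}a$, with $a\in N_0$, to $x^\circ$ without affecting the conclusion of that lemma. We do this twice.

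The subspace $S=N'_0\cap N_0^\perp$ is invariant under $A'$, since $a\cdot A'b=-Aa\cdot b$ for $a\in N$ and $b\in N'$. By (1.8), the projection of $\hat x(t)$ on $S$ solves a linear system with imaginary eigenvalues. Its norm is at most $\operatorname{dist}(\hat x(t),N_0)$, so it vanishes by (J). Hence $\hat x(0)\in(N'_0)^\perp+N_0$. After a first correction of $x^\circ$ we have $\hat x(0)\perp N'_0$, and then $\hat x(t)\perp N'_0$ for all $t$.

Let $\hat y$ be a linear combination of tempered arcs in $\mathcal Y$, with $\hat y(0)\perp N_0$. Then $\hat y(t)\perp N_0$ for all $t$. For $t\ge0$, $\hat y(t)$ is at a bounded distance from $N'_0$, and therefore also from $S$. Since $\hat x\cdot\hat y=(\hat x-a)\cdot(\hat y-b)$ for all $a\in N_0$ and $b\in S$, we get

$$
|\hat x(t)\cdot\hat y(t)|\le k\operatorname{dist}(\hat x(t),N_0)\quad\text{for }t\ge0.\tag{4.4}
$$

Given a tempered $y$, construct $y^\circ\in\mathcal R'$ in the same way, so that $y-y^\circ\perp N_0$. Then
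$$x\cdot y=x^\circ\cdot y+x\cdot y^\circ-x^\circ\cdot y^\circ+\hat x\cdot(y-y^\circ).$$
The first three terms have finite limits, by (2.1) applied to $\pm\epsilon x^\circ$ and $\pm\epsilon y^\circ$. The last is bounded, by (4.4). So $\beta(x,y)$ is finite.

Consequently, $\hat y\mapsto\lim\hat x(t)\cdot\hat y(t)$ is a linear functional on the span of the tempered arcs in $\mathcal Y$. By (4.4) and Lemma 4.2, it vanishes whenever $\hat y(0)\perp N_0$. It therefore equals $a\cdot\hat y(0)$ for some $a\in N_0$. By the dual form of (1.8), $a\cdot\hat y(0)=e^{tA}a\cdot\hat y(t)$. Adding $e^{tA}a$ to $x^\circ$ completes the proof. □

*Proof of Theorem 4.1.* We construct the maps, find their images, and then apply Theorem 2.1.

*The maps.* By Lemma 3.3(b), write $x=e^{tA}a(x)+\tilde x$ and $y=e^{tA'}b(y)+\tilde y$. Let $\tilde x^\circ$ and $\tilde y^\circ$ be given by Lemma 4.3 and its dual form. Then
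$$\beta(\tilde x,\tilde y)=\beta(\tilde x^\circ,\tilde y)=\langle\tilde x^\circ,\tilde y^\circ\rangle.$$
The class $[\tilde x^\circ]\in E_0$ is determined by the values of $\beta(\tilde x,\cdot)$ on free arcs in $\mathcal R'$. So it depends affinely on $x$ and commutes with shifts. With $\Pi$ and $\Pi'$ the orthogonal projections on $N_+$ and $N'_+$, define
$$\pi x=\big(a(x),[\tilde x^\circ],\Pi'x(0)\big),\qquad\pi'y=\big(\Pi y(0),[\tilde y^\circ],b(y)\big).$$
By (1.8), $\pi\theta_t=\Phi_t\pi$. Letting $t\to-\infty$ in (1.8) shows that $N_+$ and all arcs in $\mathcal R$ are orthogonal to $N'_+$. Using (1.8) again,
$$\beta(x,y)=-a(x)\cdot y(0)+\beta(\tilde x,\tilde y)-x(0)\cdot b(y)=\langle\pi x,\pi'y\rangle.$$

*The images.* The set $\pi(\mathcal X)$ is convex and invariant under $\Phi_t$. It contains $N_+\times\{0\}\times\{0\}$ and a dense subset of $\{0\}\times K_0\times\{0\}$. For $x\in\mathcal X$ and small $\epsilon>0$, the arc $\frac{\epsilon}{1+\epsilon}(\tilde x-\tilde x^\circ)$ is a convex combination of $\tilde x$ and the free arc $-\epsilon\tilde x^\circ$. So it lies in $\mathcal X$, and its image is $\frac\epsilon{1+\epsilon}(0,0,\Pi'x(0))$.

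By the dual form of Lemma 3.4 and separation, $\{\Pi'x(0)\mid x\in\mathcal X\}$ is a neighborhood of $0$ in $N'_+$. The convex set $\{b\mid(0,0,b)\in\pi(\mathcal X)\}$ is therefore absorbing, and so it is a neighborhood of $0$ as well. It is invariant under a stable flow in both directions of time, so it equals $N'_+$.

Thus $\pi(\mathcal X)$ is dense in $K$ and, being convex, contains the interior of $K$. The same holds for $\pi'(\mathcal Y)$ and $K'$. Every matrix $(\beta(x_i,y_j))$ is a limit of matrices of rank at most $n$, and so $\dim E\le n$.

*The correspondence.* Let $\psi:K\to[0,\infty]$ be lsc and convex with $\psi(0)=0$. For $p\in K$ and $0\le s<1$, the point $sp$ lies in $\pi(\mathcal X)$, and $\psi(sp)\to\psi(p)$ as $s\nearrow1$. So $\psi$ is determined by $\psi\circ\pi$, inequalities between such functions can be checked on $\pi(\mathcal X)$, and $\psi\circ\pi$ is shift invariant exactly when (a) holds. For the same reason, applied on both $K$ and $K'$,
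$$(\psi\circ\pi)^\beta=\psi^*\circ\pi',\qquad(\psi\circ\pi)^{\beta\beta}=(\psi^*+\delta_{K'})^*\circ\pi.$$
Since $\psi^*(0)=0$ and $0$ is interior to $K'$, Theorem 16.4 of [12] gives
$$(\psi^*+\delta_{K'})^*(a,c_1,b)=\inf_{c_2\in K_0}\{\psi(a,c_2,b)+\sigma_{K'_0}(c_1-c_2)\}.$$
Hence $\psi\circ\pi$ is a boundary function if and only if (a) and (b) hold.

Every boundary function $F$ has the form $\psi\circ\pi$: take
$$\psi(p)=\sup_{y\in\mathcal Y}\{\langle p,\pi'y\rangle-F^\beta(y)\}\quad\text{for }p\in K.$$
The remaining claims now follow from Theorem 2.1. □

In particular, balanced Hamiltonians with the same $Z$ and $Z'$ have order isomorphic sets of solutions. The choice $\psi=0$ on $K$ gives $f=V$. With Corollary 2.3, this yields an exact description of the duality gap. Formulas with a gap term were obtained for $n=1$ in [5].

**Corollary 4.4** (duality gap). *If $H$ is balanced, then*
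$$V^\#(\eta)=\min\{J_0(y)+\sigma_K(\pi'y)\mid y\in\mathcal Y,\ y(0)=\eta\},$$
$$\sup_{\xi,\eta}\{-\xi\cdot\eta-V(\xi)-W(\eta)\}=\sup_{p\in K,\ p'\in K'}\langle p,p'\rangle.$$

We close the section by reducing condition (b) of Theorem 3.1 to linear algebra. Let $P$ be the subspace of all $z$ such that $\pm\epsilon z\in Z$ for some $\epsilon>0$. For $\omega\in\mathbb R$, put
$$X_\omega=\{a\in\mathbb C^n\mid(a,i\omega a+\nu)\in P+iP\text{ for some }\nu\in N_0+iN_0\}.$$

**Theorem 4.5** (spectral test). *Suppose that $H$ has a single saddle point or is even. More generally, suppose that* (B2) *holds and that zero is not a one-sided mode of $L$ or $M$. Then the solution is unique if and only if condition* (a) *of Theorem 3.1 holds and*

$$
a\cdot\bar b=0\quad\text{for all }\omega\in\mathbb R,\ a\in X_\omega,\ b\in X'_\omega.\tag{4.5}
$$

*Proof.* Condition (a) is necessary, so assume it. As noted in the proof of Theorem 3.1, $N_+=N'_+=\{0\}$ and (B1) holds. Thus $H$ is balanced and $E=E_0$. The images of $\pi$ and $\pi'$ are neighborhoods of $0$. So, by Corollary 2.3, uniqueness is equivalent to $E_0=\{0\}$.

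Suppose that $E_0=\{0\}$. Given $a\in X_\omega$ and the corresponding $\nu$, solve $\dot x_0=Ax_0+e^{i\omega t}\nu$ with $x_0(0)=0$. Since $Z\cap P$ is a neighborhood of $0$ in $P$, the real and imaginary parts of $e^{i\omega t}a+x_0(t)$ lie in $\mathcal R$. Doing the same for $b\in X'_\omega$ and evaluating the pairing at $t=0$ gives (4.5).

Conversely, assume (4.5). Since $N_0\subset X_\omega$ and $N'_0\subset X'_\omega$ for all $\omega$, we have $N_0\perp N'_0$. Take $x\in\mathcal R$, and decompose it as in (1.9) with $S=N_0$. Then $(u,\dot u+h)$ is bounded and lies in $P$. Integration by parts shows that each cluster point $\hat u$ of
$$\frac1T\int_0^Te^{-i\omega t}u(t)\,dt\qquad(T\to\infty)$$
lies in $X_\omega$. For $b\in N'_0$, the function $x(t)\cdot b=u(t)\cdot b$ is bounded, and by (1.8) it is an exponential polynomial. So it is a trigonometric polynomial. Its coefficients $\hat u\cdot b$ vanish by (4.5), and hence $x(t)\perp N'_0$. Likewise, $y(t)\perp N_0$ for every $y\in\mathcal R'$.

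Let $u'$ be the component of $y$ orthogonal to $N'_0$, and let $\chi(s)=-\langle e^{sA_0}[x],[y]\rangle$. Then
$$\chi(s-t)=x(s)\cdot y(t)=u(s)\cdot u'(t).$$
So $\chi$ is bounded, and hence is a trigonometric polynomial. Multiply by $e^{-i\omega(s-t)}$, average over $[0,T]^2$, and let $T\to\infty$ along a subsequence. The coefficient of $\chi$ at $\omega$ is seen to be $\hat u\cdot\overline{\hat u'}$, with $\hat u\in X_\omega$ and $\hat u'\in X'_\omega$. By (4.5), $\chi=0$. Thus $E_0=\{0\}$. □

For Hamiltonians that are not balanced, we do not obtain a finite-dimensional classification. Theorem 2.1 still applies to them, as do Theorems 3.1 and 4.5 under their stated hypotheses. An instance is $H(x,y)=xy+\frac12y^2+\min\{0,x\}$, given in [6] as an example of nonuniqueness with a single saddle point. It has the one-sided mode $\lambda=1$, and the free arc $e^t$ violates condition (a) of Theorem 3.1.

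## 5. APPLICATIONS TO OPTIMAL CONTROL

**5.1. Regulators with convex costs and bounded controls.** For matrices $A$, $B$, $C$, consider the problem

$$
\text{minimize }\int_0^\infty q(Cx(t))+r(u(t))\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=\xi.\tag{5.1}
$$

Let $q$ be finite and convex, and let $r$ be lsc, convex, and superlinear. Assume that both are nonnegative, vanish only at $0$, and are differentiable there. Neither needs to be even, and $r$ may encode a constraint $u\in U$, with $U$ a closed convex neighborhood of $0$. The Hamiltonian
$$H(x,y)=y\cdot Ax-q(Cx)+r^*(B^Ty)$$
satisfies Assumption 1.1, and
$$Z=\{(x,Ax)\mid Cx=0\},\qquad Z'=\{(y,-A^Ty)\mid B^Ty=0\}.$$
These are subspaces, so $H$ is balanced by Lemma 1.2.

Here $N$ is the unobservable subspace and $N'=R^\perp$, where $R$ is the controllable subspace. The space $\mathcal R$ consists of the arcs $e^{tA}a$ with $a\in N_0$. By (1.8), $N_0\perp N'_\pm$, so $E_0=N_0/(N_0\cap R)$. Moreover, $K=E$ and $K'=E'$, which makes condition (b) of Theorem 4.1 void. The stable factor of $E$ can be identified with the stable subspace $(\mathbb R^n/R)_-$ of the map induced by $A$ on $\mathbb R^n/R$.

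**Corollary 5.1.** *Under the above assumptions on* (5.1), *the solutions to* (1.3) *correspond one-to-one to the lsc convex functions $\psi\ge0$, with $\psi(0)=0$, on*
$$E=N_+\times\big(N_0/(N_0\cap R)\big)\times(\mathbb R^n/R)_-$$
*that are constant along the flow induced by $A$. The solution is unique if and only if $A$ has no unobservable eigenvalue with positive real part, $A$ has no uncontrollable eigenvalue with negative real part, and $N_0\subset R$.*

The last statement holds because $0$ and $\delta_{\{0\}}$ are different functions unless $E=\{0\}$. It turns the sufficient condition of Corollary 4.1 in [6] into an exact one. The space $E$ and its flow do not involve $q$ or $r$. So, within this class, changing the costs or imposing saturation on the controls does not change the ordered set of solutions.

If $E$ is a line with a nonzero eigenvalue, $\psi$ is either $0$ or $+\infty$ on each open half-line, and there are exactly four solutions. Thus the four separable solutions in the example of Section 4.1 of [6] are the only ones. If $E$ is a plane and the flow is a spiral, the convex hull of any nonzero orbit is the whole plane, and there are exactly two solutions. Indicators of invariant subspaces, which correspond to the objects of the Riccati theory, are always admissible choices of $\psi$. In general there are many others. For the flow $(e^tp_1,e^{2t}p_2)$, they include the indicator of $\{p_2\ge p_1^2\}$ and the lsc hull of the function equal to $p_1^2/p_2$ for $p_2>0$ and to $+\infty$ elsewhere.

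**5.2. Dead zones and fuel costs.** The sets $K_0$ and $K'_0$ matter when the costs vanish near the origin or are not differentiable there. Consider the even Hamiltonian
$$H(x,y)=\max\{0,|y|-1\}-\max\{0,|x|-1\}$$
from [6]. Here $N=N'=\{0\}$, $E=\mathbb R$, the flow is trivial, and $K=K'=[-1,1]$. The solutions correspond to the nonnegative convex functions on $[-1,1]$ that vanish at $0$ and have Lipschitz constant at most $1$.

The Hamiltonian (1.7) comes from minimizing the fuel $\int_0^\infty|u|\,dt$ for the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, with $|u|\le1$. It is even, $N=N_0=\mathbb R^2$, and $N'=\{0\}$. Free arcs of both problems are rotations, and a dual rotation is free exactly when its radius is at most $1$. So $K=\mathbb R^2$, the set $K'$ is the unit disc, and $\Phi_t$ is a rotation.

The admissible functions in Theorem 4.1 are $\psi(p)=\varphi(|p|)$, where $\varphi$ is convex on $[0,\infty)$, $\varphi(0)=0$, and the slopes of $\varphi$ lie in $[0,1]$. Each function $f(x)=\varphi(|x|)$ satisfies (1.3) by direct computation, and its limits along free arcs give this $\psi$. Hence these are all the solutions. They range from $V=0$ to $W^\#(\xi)=|\xi|$, although the system is controllable and the Hamiltonian has a single saddle point.
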